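# Relay Bandit Learning: How Long Must the Handover Note Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed bandits played by $M$ agents in succession. Each agent makes $T$ pulls with unlimited memory and leaves the next agent a note that takes one of $W$ values. We determine the minimax regret up to a factor $(MT)^{o(1)}$, except in a narrow window around $W=K$. Below the window it is $(M\sqrt{K/W}+\sqrt{MK})\sqrt T$. Above the window it is $(M^{2/3}(K/W)^{1/3}+\sqrt{MK})\sqrt T$. For fixed $K$ and $W\ge M^{\Omega(1)}$, the bounds match up to constants for every $T$. When $T$ is polynomial in $M$, the note length needed for near-optimal regret is $(1+o(1))\log_2\min\{M,\max\{K,\sqrt{M/K}\}\}$ bits. This length is not monotone in $K$: it is $\frac12\log_2M$ for two arms, $\frac13\log_2M$ for $M^{1/3}$ arms, and $\log_2M$ for $M$ or more arms.

## 1 Introduction

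A bandit task may outlast the learners who work on it. A trial moves from one laboratory to another, or an experiment is continued by a sequence of short-lived devices. Each learner can analyze her own data in full, but knows the past only through what her predecessor tells her.

Wang, Hu, Chen and Wang [1] studied the communication needed by $M$ agents who play simultaneously. They close by remarking that agents who play one at a time can simulate a single-agent algorithm by passing along its memory. This bounds the length of a handover note by the space complexity of that algorithm. It leaves a natural question: how long does the note have to be, and what is lost when it is shorter?

In this paper we show that a note has two jobs. It must name a good arm, and it must accumulate evidence about gaps too small for one agent to detect. The obvious protocol stores an arm and a counter, so the two costs in bits add up. We show that only the larger cost has to be paid, and that neither can be avoided.

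### 1.1 Problem Setting

**Communication Model** Agents $1,\dots,M$ act in this order. Agent $i$ receives a note $z_i\in[W]$, works a shift of $T$ steps, and writes $z_{i+1}$. The first note is fixed, and there is no other communication or storage. The note length is $\log_2W$ bits. Agents know $M,K,T$ and their own index, and hence the global time. They may use private randomness and, as in Protocol 3 of [1], a public random string.

**Relay Multi-armed Bandits** Arm $a\in[K]$ gives independent rewards in $[0,1]$ with mean $\mu(a)$. Fix a best arm $a^*$, with mean $\mu^*$, and let $\Delta(a)=\mu^*-\mu(a)$ be the gap of $a$. Regret is the expected sum of the gaps over all $N=MT$ pulls. We write $REG(W)$ for the minimax regret with $W$ note values.

We assume $T\ge K\ge2$, and that $N$ exceeds a large constant. Let $L=\lceil C_0\ln N\rceil$ for a large constant $C_0$. Let $\Gamma=N^{o(1)}$ be the least power of two above $\exp\sqrt{\ln N\ln\ln N}$. The notation $O^*(\cdot)$ hides a factor $\Gamma^{O(1)}$. Note that $L^{O(\log_\Gamma N)}=O^*(1)$.

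### 1.2 Our Results

Table 1 summarizes our bounds. Even with unlimited notes, regret is $\Omega(\sqrt{MKT})$ [2].

| Algorithm | Note values | Regret divided by $\sqrt T$ |
|---|---|---|
| Blocks (Sec. 3.1) | $W\le\min\{K,M\}$ | $O(M\sqrt{KL/W})$ |
| Duels (Sec. 3.2), fixed $K$ | $W\ge M^{\Omega(1)}$ | $O(M^{2/3}W^{-1/3}+\sqrt M)$ |
| Annealing (Sec. 4) | $W\ge K\Gamma^{C}$ | $O^*(M^{2/3}(K/W)^{1/3}+\sqrt{MK})$ |
| Lower bound (Sec. 5.1) | $W\le K/8$ | $\Omega(M\sqrt{K/W})$ |
| Lower bound (Sec. 5.1) | $W\ge K/8$ | $\Omega(M^{2/3}(K/W)^{1/3})$ |

Table 1: Summary of our results. $C$ is a universal constant.

**The Trade-off** There is an abrupt drop near $\log_2K$ bits. With three bits fewer, regret is $\Omega(M\sqrt T)$. With $o(\log N)$ bits more, it is $O^*((M^{2/3}+\sqrt{MK})\sqrt T)$. From there it falls at a rate of one halving per three bits until it reaches the centralized level.

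**Near-optimal Regret** Let $T=M^{O(1)}$ and $K=M^{\kappa+o(1)}$. The note length necessary and sufficient for regret $M^{o(1)}\sqrt{MKT}$ is $(s(\kappa)+o(1))\log_2M$, where

$$s(\kappa)=\begin{cases}(1-\kappa)/2,&0\le\kappa\le1/3,\\ \kappa,&1/3\le\kappa\le1,\\ 1,&\kappa\ge1.\end{cases}\tag{1}$$

The initial decrease occurs because the centralized benchmark tolerates larger gaps as $K$ grows, while the counter can be reused from arm to arm.

## 2 Related Work

**Distributed Bandits** The protocols of [1], and later work on messages and rounds [3, 4, 5], concern agents who remain present and keep their data. In a relay, everything learned must pass through every note.

**Bandits with Limited Memory** Finite-memory bandits go back to Robbins [6] and Cover [7], who studied long-run average reward. Liau, Price, Song and Yang [8] obtain near-optimal regret with $O(1)$ words of memory. With the remark in [1], this gives notes of $O(\log N)$ bits, the best earlier bound we know for our problem. It gives neither the leading constant nor the regret for shorter notes. Lower bounds for streaming bandits [9] restrict stored arms and passes, whereas our agents may pull any arm at any time.

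**The Coin Problem** The closest technical work concerns detecting a coin's bias from $n$ flips with few memory states [10, 11, 12]. Braverman, Garg and Zamir [12] showed that logarithmically many states suffice for bias $n^{-1/3+\eta}$, and that polynomially many are needed for bias $n^{-1/3-\eta}$. The exponent $1/3$ is theirs, as is the idea of recursive amplification without a stack, which underlies Lemmas 3.1(c) and 3.2. We need the exact dependence on the number of states, for observations with unbounded likelihood ratios and with most states left uncounted. Lemma A.1 obtains it by adapting the comparison of second moment and spread in the maximum overhang theorem [13].

The main new construction is the protocol of Section 4. It borrows two familiar devices: describing a sample by its position in a public list [14], and describing a number by a residue [15].

## 3 Incumbent-based Protocols

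In both protocols of this section, the note names the best option found so far. Neither uses public randomness.

### 3.1 A Block-based Protocol for Short Notes

#### 3.1.1 Protocol Sketch

When the note cannot name an arm, it names a block of arms. Each agent runs successive elimination [16] on this block and on her own share of the arms. Combining a share with recommendations is also the approach of [3].

#### 3.1.2 Protocol Description

Round $W\le\min\{K,M\}$ down to a power of two, and split the arms evenly into $W$ blocks. For $\ell=0,\dots,\log_2W$, epoch $\ell$ consists of the next $2^\ell$ agents, who split the arms evenly into shares. Later agents have empty shares.

> **Protocol 1: For each agent**
> 1. Let $S$ be the union of her share and the block named in the note.
> 2. Pull the surviving arms of $S$ in round-robin order, using confidence radius $\sqrt{L/m}$ after $m$ rounds. Eliminate any arm whose upper bound is below the largest lower bound recorded in this shift.
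> 3. If an arm of the named block survives, pass on the same note. Otherwise name the block of the arm that set the record.

#### 3.1.3 Analysis

**Theorem 1.** Protocol 1 uses at most $W$ note values and has regret $O(M\sqrt{KTL/W})$.

**Proof.** All confidence intervals hold with probability at least $1-1/N$, and we work on this event. The best arm of $S$ is never eliminated, and an arm worse than it by $g$ is pulled $O(L/g^2)$ times. So an agent's regret relative to that arm is $O(\sqrt{|S|TL})$. Every survivor, and the record holder, has mean within $O(\sqrt{|S|L/T})$ of that arm.

If the note changes, the record holder is better than every arm of the old block. Thus the best mean in the named block never decreases. In epoch $\ell$ we have $|S|\le4K/2^\ell$, and some share contains $a^*$. After this epoch, the named block therefore has an arm of gap $O(\sqrt{KL/(2^\ell T)})$.

Each agent of epoch $\ell$ hence has regret $O(\sqrt{KTL/2^\ell})$, and each later agent has regret $O(\sqrt{KTL/W})$. Summing and using $W\le M$ gives the bound. ∎

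### 3.2 A Duel-based Protocol for Few Arms

#### 3.2.1 Protocol Sketch

Each arm in turn challenges the incumbent in a sequential test. The test's counter may be too large for the note, so we build it from nested small counters. Only one of them is stored at a time. While an inner counter runs, the values of the outer ones are read from the clock.

A *routine* is a part of a protocol with a fixed duration. Its *width* is the number of note values it needs, including those for its output. Unused steps are spent on a designated *resting arm*.

**Lemma 3.1.**

(a) A computation with $t\le T$ pulls and $O(1)$ possible outputs can be run with duration $2t$ and width $O(1)$.

Now suppose a loop makes at most $m$ calls to a routine of duration $\tau$ and width $S$, and keeps one of $s$ states between calls. It can be run

(b) with duration $m\tau$ and width $O(sS)$, or

(c) with duration $ms\tau$ and width $S+2s$.

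**Proof.** For (a), any $2t$ consecutive steps contain $t$ steps of a single shift. For (b), store both states.

For (c), use $m$ rounds, each with one slot of $\tau$ steps for every loop state. Outside a call, the note holds the loop state and a bit saying whether this round's call has been made. The call is made in the slot belonging to the current loop state. During the call, the note holds only the inner state, since the slot identifies the loop state. ∎

#### 3.2.2 Protocol Description

Fix a power of two $w\ge2$. Let $h=\lceil\log(2M)/\log w\rceil$ and $\lambda=\lceil\log_2K\rceil+1$.

A *comparison* of challenger $a$ with incumbent $b$ at margin $\epsilon\in(0,1]$ pulls each arm once. It outputs a random sign whose conditional mean is $(r_a-r_b-\epsilon)/2$, where $r_a,r_b$ are the rewards. Put

$$d=(\mu(a)-\mu(b)-\epsilon)/2,\qquad \rho=(1+d)/(1-d).$$

A *vote of strength $B$* is a variable $Y\in\{-1,0,1\}$ with $\Pr[Y=0]\le1/2$ and $\Pr[Y=1]=\rho^B\Pr[Y=-1]$. Lemma 3.2 constructs votes.

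> **Protocol 2** (the resting arm is the incumbent, initially arm 1)
> 1. Let $B_*=\min\{\sqrt{N/K},(Nw\sqrt T/K)^{1/3}\}$.
> 2. For each power of two $B\in[\lambda,B_*]$ in increasing order, run an epoch with margin $\epsilon=\lambda/B$. In it, each arm in turn takes votes of strength $B$ against the incumbent until one is nonzero, up to $\lambda$ votes. On $+1$ it becomes the incumbent.
> 3. Pull the incumbent until the end.

#### 3.2.3 Analysis

**Lemma 3.2.** For each power of two $B\le\sqrt N$, a vote of strength $B$ can be produced with width $O(hw)$ and duration $2^{O(h)}(B^2+B^3/(w\sqrt T))$. Its expected number $n$ of comparisons satisfies $n|d|\le2^{O(h)}B$.

**Proof.** A comparison is a vote of strength 1. To amplify a vote $Y$ of strength $B$ by a factor $k$, add independent copies until the sum hits $\pm k$, and output its sign $Y'$. Output 0 if this has not happened after $4k^2$ copies. The untruncated walk takes at most $2k^2$ copies in expectation, so $\Pr[Y'=0]\le1/2$. Reflecting paths gives $\Pr[Y'=1]=\rho^{kB}\Pr[Y'=-1]$.

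Let $\nu$ be the expected number of copies used. Wald's identity for the untruncated walk gives

$$\nu\,|\mathbb EY|\le k\,\frac{|\rho^{kB}-1|}{\rho^{kB}+1}\le2k\,|\mathbb EY'|.$$

By induction, $n|d|\le2^iB|\mathbb EY|$ after $i$ amplifications.

We use amplification factors that are powers of two, stopping when strength $B$ is reached. First reach strength $\Theta(\sqrt T)$ within one shift, by Lemma 3.1(a). Then amplify by at most $w$, using (b). Up to here, the duration is of the order of the squared strength. Finally amplify $O(h)$ times by factors $k\le w$, using (c). Each of these multiplies the duration by $O(k^3)$ and adds $O(w)$ to the width. ∎

**Theorem 2.** Protocol 2 uses $O(Khw)$ note values and has regret at most

$$2^{O(h)}\lambda^2\left(M^{2/3}(K/w)^{1/3}+\sqrt{MK}\right)\sqrt T.$$

**Proof.** **Regret:** We must prove the bound $2^{O(h)}\lambda^2N/B_*$. It is trivial if there is no epoch.

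A challenger worse than the incumbent by $g\ge0$ wins with probability at most $\rho^B\le e^{-\lambda-Bg}$. Wrong replacements therefore add at most $Ke^{-\lambda}/B\le1/B$ to the incumbent's expected gap during an epoch.

If the incumbent has gap $g>2\epsilon$ when $a^*$ challenges, it stays with probability at most $e^{-Bg/2}+1/4$. So the expected gap after an epoch is at most $O(\epsilon)$ plus a quarter of the expected gap before it. The first margin exceeds $1/2$ and the margins halve. Hence the expected gap is $O(\lambda/B)$ throughout the epoch with strength $B$.

By Lemma 3.2, this epoch lasts $2^{O(h)}K\lambda(B^2+B^3/(w\sqrt T))$ steps. A pull of a worse challenger costs at most $2|d|$ more than a pull of the incumbent, which adds $2^{O(h)}KB$ per epoch. Summing over epochs gives $2^{O(h)}\lambda^2N/B_*$. Step 3 adds $O(N\lambda/B_*)$.

**Communication:** The note holds the incumbent, the state of one vote, and a bit saying whether the current duel is over. ∎

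For fixed $K$ and $w\ge M^{\Omega(1)}$, both $h$ and $\lambda$ are constants. This gives the second row of Table 1.

## 4 An Annealing-based Protocol

Protocol 2 spends a factor $K$ of its note values on the incumbent. We now remove this factor.

### 4.1 Protocol Sketch

An incumbent serves as a reference for comparisons and as a safe arm to pull. We replace it using three observations.

1. Among arms known to be $\delta$-optimal, means can be compared from their residues modulo $8\delta$. Such a residue can be measured without storing the leading digits of the mean.
2. A good arm can be regenerated by rejection sampling from a public list. If good arms are common, a position in the list is cheap to store, which leaves room for a fast counter. If they are rare, the counter is slow, but few arms need to be measured.
3. The acceptance threshold need not be stored precisely. It can be lowered on a fixed schedule until some arm is accepted.

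### 4.2 Protocol Description

Fix a parameter $V\ge K$. Let $\delta_j=\Gamma^{-j}$, $\epsilon_j=\delta_{j+1}/L$, and $\Lambda=C_1L$ for a large constant $C_1$. Let $J$ be the first index with

$$\delta_J\le\delta_*:=\max\left\{\sqrt{K/N},\ \big(K/(NV\sqrt T)\big)^{1/3}\right\}.$$

The routine $\mathrm{Sample}_j$ takes a list of $G_j$ arms and returns a position in it. We set $G_0=1$, and $\mathrm{Sample}_0$ returns the only position at once. A *fresh* list consists of independent uniform arms read from an unused part of the public string. Let $w_j$ be the largest power of two not exceeding $\max\{1,V/G_j\}$.

A *trial* at level $j$ runs $\mathrm{Sample}_j$ and then measures the returned arm by Lemma 4.1, with $\delta=\delta_j$ and $w=w_j$. Call the measured value $y$. The trial *accepts at threshold $\theta$* with probability $\min\{1,e^{(y-\theta)/\epsilon_j}\}$.

The next sampler has parameters $u_j$ and $n_j$, and $G_{j+1}=n_jG_j$.

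> **Routine $\mathrm{Sample}_{j+1}$**
> 1. Cut the list into sublists $\omega_1,\dots,\omega_{n_j}$ of length $G_j$.
> 2. For $\theta=u_j,\ u_j-\epsilon_j,\ \dots,\ u_j-4\delta_j$, and for $i=1,\dots,n_j$, run a level-$j$ trial on $\omega_i$ at threshold $\theta$.
> 3. At the first acceptance, record the position and rest on that arm until the scheduled end of step 2. Return this position, or position 1 if no trial accepts.

> **Protocol 3**
> 1. For $j=0,\dots,J-1$, let $m_j=\lceil16LK\Lambda^j/G_j\rceil$ and perform *calibration $j$*:
>    - Run $m_j$ level-$j$ trials on fresh lists. Let $y^*$ be the largest measured value, and let $u_j$ be the least multiple of $\delta_j$ that is at least $y^*+2\delta_j$.
>    - Run $m_j$ more trials on fresh lists at threshold $y^*$. Let $n_j$ be the index of the $L$-th acceptance, rounded up to a power of two, or 1 if there are fewer than $L$ acceptances.
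> 2. Run $\mathrm{Sample}_J$ on a fresh list, and pull the returned arm until the end.

At level $j$, the numbers $y,y^*,u_j$ are kept only modulo $8\delta_j$. The difference $y-y^*$ is read in $(-4\delta_j,4\delta_j]$, and $y-u_j$ is read in $(-8\delta_j,0]$.

### 4.3 Analysis

Call a probability *negligible* if it is $N^{O(1)}e^{-\Omega(L)}$. We first construct the measurement.

**Lemma 4.1.** Let $\delta\in[1/N,1]$ and $w\ge1$ be powers of two. There is a routine that pulls only a given arm $a$, with duration $O^*(\delta^{-2}+\delta^{-3}/(w\sqrt T))$, width $O^*(w)$, and $O^*(1)$ possible outputs. Except with negligible probability, it outputs $y\bmod8\delta$ for some $y$ with $|y-\mu(a)|\le\delta/(L\Gamma)$.

**Proof.** A *reading at scale $\sigma$* is a variable $Y\in\sigma\mathbb Z$ such that $Y-\mu(a)$ is centered and $\sigma$-subgaussian, and has absolute value at most $2\sigma$ except with negligible probability. We compute only $Y/\sigma\bmod16$. A reward rounded without bias to $\{0,1\}$ is a reading at scale 1.

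To refine the scale by an integer factor $k$, average $m=k^2L$ independent readings. The average $\bar Y$ is within $\sigma/k$ of $\mu(a)$ except with probability $2e^{-L/2}$. Round it without bias to $(\sigma/k)\mathbb Z$. The variance proxy becomes at most $(\sigma/k)^2(1/L+1/4)$, so the result is a reading at scale $\sigma/k$.

The residues suffice for this step. Keep the first residue, and lift each residue to the integer within distance 4 of the first. When all readings are within $2\sigma$ of $\mu(a)$, the lifts equal $Y_i/\sigma-16q$ for one common integer $q$. Add them modulo $16kL$. Since $16kL$ divides $16qm$, this gives $\sum_iY_i/\sigma\bmod16kL$. Dividing by $kL$ gives $k\bar Y/\sigma\bmod16$, which we then round. The loop has $O(kL)$ states.

We refine by powers of two, stopping at scale $\delta/2$. First reach scale $\Theta(\min\{1,\sqrt{L/T}\})$ within one shift, by Lemma 3.1(a). Then refine by at most $w$, using (b). Finally refine $O(\log_\Gamma N)$ times by factors $k\le\Gamma$, using (c). Each of these last steps multiplies the duration by $O(k^3L^2)$ and adds $O(\Gamma L)$ to the width. This gives the stated duration and width.

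To finish, average $m=L^3\Gamma^2$ readings at scale $\delta/2$, using (b) and keeping the lifted sum modulo $16m$. This gives the average modulo $8\delta$, with the stated accuracy, at a further cost of a factor $O^*(1)$. ∎

We analyze an *ideal process*, which uses real values in place of residues and makes two corrections:

- A measurement that violates the conclusion of Lemma 4.1 is replaced by the true mean.
- If $\mathrm{Sample}_j$, for $j\ge1$, accepts nothing or accepts an arm of gap above $\delta_j$, then $a^*$ is used instead.

Given the earlier parameters, let $\pi_j$ be the law of the arm returned by the ideal $\mathrm{Sample}_j$ on a fresh list. Put

$$Z_j=\sum_a\pi_j(a)e^{-\Delta(a)/\epsilon_j}.$$

Calibration $j$ *succeeds* if

$$\mu^*+\delta_j\le u_j\le\mu^*+4\delta_j\quad\text{and}\quad L/16\le n_jZ_j\le32L.\tag{2}$$

Every ideal level-$j$ value lies in $[\mu^*-2\delta_j,\mu^*+\delta_j]$. Thus $|y-y^*|\le3\delta_j$, and $y-u_j\in[-6\delta_j,0]$ under (2). So the residues are read correctly, and the real and ideal processes agree until a correction is made or a calibration fails.

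**Lemma 4.2.** Suppose that $\pi_j(a^*)\ge G_j/(K\Lambda^j)$. Then calibration $j$ succeeds except with negligible probability. If it succeeds, then:

(i) on a fresh list, $\mathrm{Sample}_{j+1}$ needs its output corrected with negligible probability;

(ii) $\pi_{j+1}(a^*)\ge G_{j+1}/(K\Lambda^{j+1})$.

**Proof.** Write $\epsilon,n,Z$ for $\epsilon_j,n_j,Z_j$. The first $m_j$ trials return $a^*$ at least once, except with probability $e^{-16L}$. In that case $|y^*-\mu^*|\le\epsilon$, which gives the first part of (2).

The next trials accept independently with a common probability $p\in[e^{-2}Z,e^2Z]$. Since $Z\ge\pi_j(a^*)$, we have $m_j\ge2L/p$. By Chernoff bounds, the $L$-th acceptance has index in $[L/(2p),2L/p]$ except with negligible probability. This gives the second part of (2).

For (i) and (ii), imagine that all trials are run, even after an acceptance. Trials on different sublists are independent. Trials on the same sublist are independent given that sublist.

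(i) Let $\theta_1\in(\mu^*-\epsilon,\mu^*]$ be the first threshold not above $\mu^*$. Each trial at $\theta_1$ accepts with probability at least $Z/e$, so all $n$ reject with probability at most $e^{-L/(16e)}$. At a threshold $\theta\ge\theta_1$, an arm of gap above $\delta_{j+1}=L\epsilon$ is accepted with probability at most $e^{2-L}$. A union bound over the $N^{O(1)}$ trials proves (i).

(ii) Put $\alpha_\theta=e^{(\mu^*-\theta)/\epsilon}$. It is at most $e^{-L\Gamma}$ at the first threshold, is at least 1 at the last, and grows by a factor $e$ each time. Choose $\theta_0$ such that $\alpha=\alpha_{\theta_0}$ lies in $[1/(1000eL),1/(1000L)]$. Then $\sum_{\theta\ge\theta_0}\alpha_\theta\le2\alpha$.

Trial $(\theta_0,i)$ returns and accepts $a^*$ with probability at least $\pi_j(a^*)\alpha/e$. Condition on this event. Another trial at threshold $\theta$ accepts with probability at most $e\alpha_\theta$ if it uses $\omega_i$, and at most $e\alpha_\theta Z$ otherwise. So some other trial with $\theta\ge\theta_0$ accepts with probability at most $2e\alpha(1+nZ)<1/2$.

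If none does, the output is $a^*$. These events are disjoint for different $i$, so

$$\pi_{j+1}(a^*)\ge\frac{n\,\pi_j(a^*)\,\alpha}{2e}\ge\frac{n\,\pi_j(a^*)}{\Lambda}$$

when $C_1\ge2000e^2$. ∎

**Theorem 3.** For every $V\ge K$, Protocol 3 uses $O^*(V)$ note values and has regret

$$O^*\left(\big(M^{2/3}(K/V)^{1/3}+\sqrt{MK}\big)\sqrt T\right).$$

**Proof.** Since $n_j\le2m_j$, induction gives $G_j\le K\Lambda^j=O^*(K)$ in every execution.

**Regret:** Put $c_j=\delta_j^{-2}+\delta_j^{-3}/(V\sqrt T)$. Since $G_jw_j\ge V/2$, the duration $\tau_j$ of a level-$j$ measurement satisfies $\tau_j/G_j=O^*(c_j)$.

Let $t_j$ be the duration of $\mathrm{Sample}_j$, and let $r_j$ be the largest sum of gaps it can incur in the ideal process. There are $H=4L\Gamma+1$ thresholds. Hence $t_0=r_0=0$ and

$$\frac{t_{j+1}}{G_{j+1}}=H\,\frac{t_j+\tau_j}{G_j},\qquad \frac{r_{j+1}}{G_{j+1}}\le H\,\frac{r_j+\tau_j\delta_j}{G_j}+\frac{t_{j+1}}{G_{j+1}}\,\delta_{j+1}.$$

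Both $c_j$ and $c_j\delta_j$ grow by a factor at least $\Gamma$ per level, and $(H/\Gamma)^J=O^*(1)$. Unrolling the recursions gives

$$t_j=O^*(G_jc_j),\qquad r_j=O^*(G_jc_j\delta_j).$$

Calibration $j$ has $O^*(K/G_j)$ trials, so it lasts $O^*(Kc_j)$ steps and costs $O^*(Kc_j\delta_j)$. The choice of $J$ gives $Kc_J=O^*(N)$. The total ideal regret, including the final exploitation, is therefore $O^*(N\delta_*)$. This is the claimed bound, and stopping at the horizon can only reduce it.

Since $\pi_0(a^*)=1/K$, Lemma 4.2 applies inductively. There are $O^*(N)$ scheduled calls and measurements. Each call has a list of independent uniform arms, independent of the parameters that define the routine. By a union bound, for large $C_0$ the real and ideal processes differ with probability at most $1/N$. This adds at most 1 to the regret.

**Communication:** The note holds the pairs $(u_j\bmod8\delta_j,\ n_j)$ found so far, which take $O(\log N)^J=O^*(1)$ values. These pairs and the clock determine the position in every scheduled loop of Section 4.2, and hence the current list and threshold. The current calibration also stores $y^*\bmod 8\delta_j$ and a count up to $L$, which take $O^*(1)$ values.

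A running $\mathrm{Sample}_{j+1}$ is in one of three situations:

- It is resting and stores one of $G_{j+1}$ positions.
- It is measuring and stores one of $G_j\cdot O^*(w_j)=O^*(V)$ states.
- It is inside $\mathrm{Sample}_j$ and stores nothing of its own.

The widths therefore add over the levels, for a total of $O^*(V)$. ∎

## 5 Discussion

### 5.1 Lower Bounds

**Theorem 4.** There is a universal constant $c>0$ such that, even with public randomness:

(a) if $W\le K/8$, then $REG(W)\ge cM\sqrt{KT/W}$;

(b) if $W\ge K/8$, then $REG(W)\ge cM^{2/3}(K/W)^{1/3}\sqrt T$.

The proof is in Appendix A. For (b), we hide two nearly tied good arms among the rest. Only about $W/K$ notes can direct an agent to a typical pair, so the tie must be broken with this many states. Together with the bound $\Omega(\sqrt{MKT})$, this matches Theorems 1–3 as claimed in Table 1.

We can now verify (1). For $K\le M$, apply Theorem 3 with $V=\max\{K,\sqrt{M/K}\}$. For $K>M$, apply Theorem 1 with $W=M$. Conversely, suppose the regret is $M^{o(1)}\sqrt{MKT}$. If $W\le K/8$, part (a) forces $W\ge M^{1-o(1)}$. If $W>K/8$, part (b) also forces $W\ge M^{-o(1)}\sqrt{M/K}$.

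### 5.2 Comparison of Incumbent-based and Annealing-based Protocols

For $K\le M$, Protocol 2 reaches near-optimal regret with about $\sqrt{MK}$ note values. This is the product of $K$ and $\sqrt{M/K}$, whereas Protocol 3 needs only their maximum. On the other hand, Protocol 2 needs no public randomness, and its overhead does not depend on $T$. The overhead of Protocol 3 does grow with $T$, so Theorem 3 is uninformative when $T$ is, for instance, exponential in $M$.

### 5.3 Future Work

We have not determined the regret in the window $K/8<W<K\Gamma^C$, where the drop takes place. It is also open whether Theorem 3 holds with polylogarithmic overhead, or without public randomness. The derandomization used in [1] adds $O(\log N)$ bits, which here is as long as the whole note.

## A Proof for Theorem 4

We first bound how fast evidence can accumulate along a chain of notes.

**Lemma A.1.** Let $X_1,\dots,X_M$ be independent, with law $\mathcal N(0,1)$ under $P$ and $\mathcal N(\beta,1)$ under $Q$, where $0<\beta\le1$. Let $z_1$ be fixed, and let $z_{i+1}\in[W]$ be a randomized function of $(z_i,X_i)$. Suppose that for some $i$ the two laws of $(z_i,X_i)$ are at total variation distance at least $1/2$. Then for any sets $S_i\subseteq[W]$,

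$$\Big(\beta^3\sum_i|S_i|\Big)^{1/2}+\beta^2\sum_iP(z_i\notin S_i)\ge c_0,$$

where $c_0>0$ is universal.

**Proof.** To an observation with likelihood ratio $R=dQ/dP$, associate the function

$$x\mapsto\mathbb E_P\min\{R,x\}=\int\min\{dQ,\,x\,dP\},\qquad x\ge0.$$

It is concave, nondecreasing, and between 0 and $\min\{x,1\}$. Its value at 1 is one minus the total variation distance. Processing the observation can only increase it.

Let $f_i$ and $\tilde f_i$ be the functions of $z_i$ and $(z_i,X_i)$. Define

$$F_0=\min\{x,1\},\qquad F_i=\min\{F_{i-1},\tilde f_i\},\qquad D_i=F_{i-1}-F_i.$$

Since $f_1=F_0$ and $f_{i+1}\ge\tilde f_i$, we have $f_i\ge F_{i-1}$. Hence $0\le D_i\le f_i-\tilde f_i$. By assumption $F_M(1)\le1/2$, so

$$\sum_i\int_0^1D_i=\int_0^1(x-F_M(x))\,dx\ge\frac18.\tag{3}$$

*An energy bound.* Let $g_i=-\tilde f_i''$, which is the density under $P$ of the likelihood ratio of $(z_i,X_i)$. By concavity, $F_i'(x)=\nu_i((x,\infty))$ almost everywhere, for a finite measure $\nu_i$. On the open set $\{D_i>0\}$ we have $F_i=\tilde f_i$, so $\nu_i$ has density $g_i$ there. By Fubini's theorem and $D_i(0)=0$,

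$$\int_0^\infty\big((F_{i-1}')^2-(F_i')^2\big)=\int_0^\infty D_i'\,(F_{i-1}'+F_i')=\int D_i\,d(\nu_{i-1}+\nu_i)\ge\int_0^\infty D_ig_i.$$

The left side telescopes, and $\int(F_0')^2=1$. Therefore

$$\sum_i\int_0^\infty D_ig_i\le1.\tag{4}$$

*The contribution of one note.* Fix $i$. For a value $z$ of $z_i$, let $p_z>0$ be its probability under $P$ and $y_z$ its likelihood ratio. Let $R_z=y_ze^{\beta X-\beta^2/2}$ with $X\sim\mathcal N(0,1)$, and let $g^z$ be the density of $R_z$. Then

$$g_i=\sum_zp_zg^z,\qquad f_i-\tilde f_i=\sum_zp_z\phi^z,\qquad\text{where }\phi^z(x)=\min\{y_z,x\}-\mathbb E\min\{R_z,x\}.$$

Write $x=y_ze^{\beta v-\beta^2/2}$, and let $\psi$ be the standard normal density. Then $g^z(x)=\psi(v)/(\beta x)$ and $dx=\beta x\,dv$.

The quantity $\phi^z(x)$ is at most both $\mathbb E(x-R_z)_+$ and $\mathbb E(R_z-x)_+$. Use the first bound for $v\le0$ and the second for $v>0$. Since $R_z=xe^{\beta(X-v)}$ and $\beta\le1$,

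$$\phi^z(x)\le\beta x\,\psi(v)\int_0^\infty s\,e^{s-|v|s-s^2/2}\,ds=O\!\left(\frac{\beta x\,\psi(v)}{1+v^2}\right).$$

Consequently

$$\int_0^1\phi^z=O(\beta^2),\qquad\int_0^1\frac{\phi^z}{g^z}=O(\beta^3).\tag{5}$$

*Combining the bounds.* Let $A_i=\sum_{z\in S_i}p_z\phi^z$. Then

$$D_i\le\sqrt{D_iA_i}+\sum_{z\notin S_i}p_z\phi^z,\qquad \frac{A_i}{g_i}\le\sum_{z\in S_i}\frac{\phi^z}{g^z}.$$

By Cauchy–Schwarz and (5),

$$\int_0^1D_i\le\Big(\int_0^1D_ig_i\Big)^{1/2}O\big(\beta^3|S_i|\big)^{1/2}+O(\beta^2)\,P(z_i\notin S_i).$$

Sum over $i$, apply Cauchy–Schwarz again, and use (3) and (4). ∎

**Proof of Theorem 4.** We bound the average regret over a finite family of Bernoulli instances, so we may fix the public string. Given her note, an agent is then a single-agent algorithm with horizon $T$.

We use the following consequence of the chain rule and Pinsker's inequality. Suppose two instances have means $\mu,\mu'$ in $[7/16,9/16]$, and an algorithm pulls arm $a$ an expected $n(a)$ times under the first. Then the laws of its history are at total variation distance at most

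$$\Big(\tfrac52\sum_an(a)(\mu(a)-\mu'(a))^2\Big)^{1/2}.\tag{6}$$

**(a)** Let $\Delta=\frac1{16}\sqrt{K/(WT)}$. In the reference instance all means are $1/2$. In instance $a$, arm $a$ is raised by $\Delta$.

Fix an agent, and let $n_z(a)$ be her expected number of pulls of $a$ in the reference instance when given note $z$. Since $\sum_{a,z}n_z(a)=WT$, at least half the arms satisfy $n_z(a)\le2WT/K\le T/4$ for every $z$. For such an arm, (6) is below $1/4$. So in instance $a$ she pulls $a$ at most $T/2$ times in expectation, whatever note she receives. Her regret averaged over $a$ is at least $\Delta T/4$. Summing over agents proves (a).

**(b)** Let $\gamma=1/(16\sqrt T)$ and $\Delta=c_1(K/(MW))^{1/3}/\sqrt T$, with $c_1$ a small constant. Since $W\ge K/8$, we may assume $\Delta\le\gamma$.

Form $\lfloor K/2\rfloor\ge K/3$ disjoint pairs of arms. In instance $(j,\pm)$, the arms of pair $j$ have means $\frac12\pm\Delta$ and $\frac12\mp\Delta$, and all other arms have mean $\frac12-\gamma$. In the reference instance all means are $\frac12-\gamma$.

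Let $S_{ij}$ be the set of notes on which agent $i$, in the reference instance, gives pair $j$ more than $T/2$ pulls in expectation. For each $i$ these sets are disjoint. So at least half the pairs satisfy

$$\sum_i|S_{ij}|\le6MW/K.\tag{7}$$

Fix such a pair, and let $R_\pm$ be the regret in instance $(j,\pm)$. It suffices to prove $R_++R_-\ge\Delta MT$. Suppose this fails, and let $P$ and $Q$ correspond to the signs $-$ and $+$.

For one shift, the distance (6) between the reference instance and $(j,-)$ is below $1/4$. An agent whose note is outside $S_{ij}$ therefore makes at least $T/4$ expected pulls outside the pair, and has regret at least $\gamma T/4=\sqrt T/64$. Hence

$$\sum_iP(z_i\notin S_{ij})\le64R_-/\sqrt T\le64\Delta M\sqrt T.\tag{8}$$

Next we reduce each shift to one Gaussian observation. Draw $T$ rewards in advance from each arm of the pair, and flip those of the second arm. These $2T$ bits can be realized as the signs of independent $\mathcal N(\pm\eta,1)$ variables, with $\eta\le3\Delta$. The sum of these variables is sufficient for the sign of the instance. After shifting and scaling, it is a variable $X_i$ as in Lemma A.1, with

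$$\beta=2\eta\sqrt{2T}\le9\Delta\sqrt T\le1.$$

Thus agent $i$'s actions and outgoing note can be generated from $(z_i,X_i)$ without knowing the sign.

The gaps of any arm in the two instances sum to at least $2\Delta$. So agent $i$ contributes at least $2\Delta T(1-d_i)$ to $R_++R_-$, where $d_i$ is the total variation distance between the two laws of $(z_i,X_i)$. Some $d_i$ must then exceed $1/2$. Lemma A.1, with (7) and (8), gives

$$c_0\le O(c_1^{3/2})+O(c_1^3K/W).$$

Since $K/W\le8$, this is false for small enough $c_1$, which proves (b). ∎
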